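# Simultaneous Orthonormality of Generalized Tangent Kernels: One Reproducing Kernel for All Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Rosenberg and Xu showed that every basis of a tangent space of a parameterized function space is orthonormal in the reproducing kernel Hilbert space (RKHS) of its Generalized Tangent Kernel (GTK). Hence the standard gradient is a natural gradient, but for an inner product that changes with the parameter. We determine when one RKHS serves all parameters at once. We give a necessary and sufficient condition for every continuous choice of bases to be simultaneously orthonormal, and show that generic parameterizations satisfy it. The original theorem is the case of a single parameter value. Neural networks need a separate argument. For a generic smooth activation, any depth and widths, and any compact set of weights avoiding finitely many hyperplanes, we construct one RKHS in which a network with a fixed normalized readout is isometrically immersed. The standard gradient is then exactly the natural gradient of a fixed Hilbert norm, at finite width. This fails when the readout is trained, and is restored by an explicit rescaling of step sizes.

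## 1 Introduction

The natural gradient of Amari (1998) is obtained by fixing a geometry on a space of functions and pulling it back through a parameterization $\phi$. Bai, Rosenberg and Xu (2025) explain why, for empirical losses, this geometry should come from an RKHS. The natural gradient at a parameter $w$ is then governed by the projection of the reproducing kernel onto the tangent space at $\phi(w)$.

Their main result (Theorem 4.2, automatic orthonormality) goes in the opposite direction. Any basis $\{b_i\}$ of a finite dimensional function space is orthonormal in the RKHS of the GTK $\sum_i b_i\otimes b_i$. The choice $b_i=\partial_i\phi(w)$ gives the Neural Tangent Kernel (NTK), and exhibits the standard gradient as a natural gradient (their Corollary 4.3). However, this produces a separate Hilbert space for each $w$, and these spaces are only assembled into a Riemannian metric. It remains to decide whether they are subspaces of one RKHS, as they are for a Sobolev natural gradient.

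For a single family of functions the theory is classical. See Aronszajn (1950), and Papadakis' theorem for infinite or dependent families (Paulsen and Raghupathi, 2016). Other descriptions of learning as a gradient flow also use metrics that vary from point to point. This holds for general descent rules (Bárta et al., 2012; Shoji et al., 2024) and for linear, convolutional and ReLU networks (Bah et al., 2022; Achour et al., 2025; Marcotte et al., 2026). A fixed kernel appears in the infinite width limit (Jacot et al., 2018). The finite width theory of Shilton et al. (2023) is exact, but builds a new space at each step. Closest to our method are the linear independence theorems of Vlačić and Bölcskei (2019) and Shahverdi et al. (2025) for constructed or generic activations. These treat finitely many functions at a time, whereas we must prescribe inner products along a continuum while keeping point evaluations continuous.

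We have two main results. Theorem 4.1 extends automatic orthonormality from one space to a compact family of spaces, under a condition that is necessary and sufficient. As a consequence, for a generic $\phi$, every Riemannian metric on the parameter space is pulled back from a single RKHS. Theorem 5.2 realizes the Euclidean metric in this way for deep networks with a generic activation, so that all their NTKs are projections of one kernel. For one hidden layer, Theorem 5.4 covers tanh, GELU and other common activations, with an RKHS independent of the width.

In §2 we set up the problem, and in §3 we show that a common RKHS need not exist. General families are treated in §4 and networks in §5. Open questions are in §6. Notation and background are in Appendices A and B, followed by the remaining proofs.

## 2 The Theoretical Setup: Families of Kernels

We consider functions from a set $X$ to $\mathbb R^m$. The kernel of an RKHS $\mathcal H$ satisfies $\langle f,K_{\mathcal H}(\cdot,x)c\rangle=c\cdot f(x)$ for $c\in\mathbb R^m$. We write $(b\otimes b')(x,x')=b(x)b'(x')^T$. A set is *total* if its span is dense.

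Let $\mathcal W$ be a compact metric space. For each $w\in\mathcal W$, let $b_1(w),\dots,b_k(w)$ be a basis of a function space $\mathcal F_w$, with GTK
$$K_w=\sum_i b_i(w)\otimes b_i(w).$$

**Definition 2.1.** An RKHS $\mathcal H$ *realizes* these bases if each $b_i\colon\mathcal W\to\mathcal H$ is continuous and $\langle b_i(w),b_j(w)\rangle_{\mathcal H}=\delta_{ij}$ for every $w$.

**Lemma 2.2.** *Let $\mathcal H$ realize the bases, and let $P_w$ be the orthogonal projection onto $\mathcal F_w$. Then $P_wK_{\mathcal H}(\cdot,x)c=K_w(\cdot,x)c$. For every differentiable empirical loss $F(f)=\sum_s\ell(f(x_s),y_s)$,*
$$P_w\nabla^{\mathcal H}F(f)=\sum_sK_w(\cdot,x_s)\nabla_1\ell(f(x_s),y_s).\tag{1}$$
*If $b_i=\partial_i\phi$ and $f=\phi(w)$, this is the image under $d\phi_w$ of the standard gradient of $F\circ\phi$.*

The next lemma, a standard construction (see Saitoh, 1988), moves a kernel from parameters to inputs.

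**Lemma 2.3.** *Let $\mathcal G$ be a scalar RKHS on a set $Y$ with kernel $\Gamma$, and let $\psi\colon Y\to\mathbb R^X$. Suppose the functions $u_x=\psi(\cdot)(x)$, $x\in X$, belong to $\mathcal G$ and are total. Then the RKHS on $X$ with kernel $\langle u_x,u_{x'}\rangle_{\mathcal G}$ contains $\psi(Y)$, and in it $\langle\psi(y),\psi(y')\rangle=\Gamma(y,y')$.*

## 3 Obstructions to a Common RKHS

Let $X\subset\mathbb R^d$ be nonempty and open. Fix widths $n_0=d,n_1,\dots,n_L$ and an activation $\sigma\in C^\infty(\mathbb R)$, applied componentwise. Write $A^l=(W^l,b^l)$ and $\theta=(A^1,\dots,A^L)$. The network with readout $C\in\mathbb R^{m\times n_L}$ is
$$h^0=x,\qquad h^l=\sigma(W^lh^{l-1}+b^l),\qquad\phi(\theta,C)(x)=Ch^L.\tag{2}$$

**Proposition 3.1.** *In each of the following cases, no inner product makes the partial derivatives of $\phi$ orthonormal throughout a nonempty open set of trained parameters.*

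*(i) Both $\theta$ and $C$ are trained.*

*(ii) $C$ is fixed, $\sigma$ is a polynomial, and $\phi$ is not affine in $\theta$.*

Thus orthonormality at each parameter does not imply simultaneous orthonormality, even locally. A positive result for networks must restrict both the readout and the activation.

## 4 Simultaneous Orthonormality of Generalized Tangent Kernels

Assume the maps $b_i$ are continuous into some RKHS $\mathcal H_0$, which is necessary for a realization. For a symmetric matrix $\mu=(\mu^{ij})$ of finite signed Borel measures on $\mathcal W$, set
$$K_\mu=\int_{\mathcal W}b_i\otimes b_j\,d\mu^{ij},$$
with repeated upper and lower indices summed. We write $\mu\succeq0$ if $\mu(S)$ is positive semidefinite for every Borel set $S$. Equivalently, $\int G_{ij}\,d\mu^{ij}\ge0$ for every continuous positive semidefinite matrix field $G$.

**Theorem 4.1 (Simultaneous Orthonormality of GTK).** *The following are equivalent.*

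*(a) For every continuous $M\colon\mathcal W\to GL_k(\mathbb R)$, some RKHS realizes the bases $b_i'=\sum_jM_{ij}b_j$.*

*(b) The kernel $K_\mu$ is positive semidefinite only if $\mu\succeq0$.*

*When these hold, the RKHS in (a) can be taken continuously embedded in $\mathcal H_0$.*

The proof removes a fixed fraction of the remaining Gram matrix at each stage, a scheme borrowed from Nash (1954).

*Proof.* The basis $b'$ is orthonormal exactly when $b$ has Gram matrix $(M^TM)^{-1}$. So (a) says that every continuous positive definite field $G$ is the Gram matrix of $b$ in an RKHS in which $b$ is continuous.

In any RKHS in which $b$ is continuous, kernel sections are total. Hence $K_\mu$ is positive semidefinite if and only if
$$\int\langle h,b_i\rangle\langle h,b_j\rangle\,d\mu^{ij}\ge0\quad\text{for all }h\text{ in that space}.\tag{3}$$

Assume (a), and let $K_\mu$ be positive semidefinite. Given $G$, work in the corresponding RKHS and sum (3) over an orthonormal basis of the separable closed span of the $b_i(w)$. Parseval's identity and dominated convergence give $\int G_{ij}\,d\mu^{ij}\ge0$. This extends to semidefinite $G$ by continuity, so $\mu\succeq0$.

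Assume (b). For $h\in\mathcal H_0$, let $\beta_h(w)=(\langle h,b_i(w)\rangle_0)_i$, and let $\mathcal C$ be the cone of finite sums of fields $\beta_h\beta_h^T$. By (3) and (b), a measure that is nonnegative on $\mathcal C$ is nonnegative on all continuous positive semidefinite fields. By the Hahn–Banach and Riesz theorems, all such fields lie in the uniform closure of $\mathcal C$.

Let $G$ be continuous and positive definite, and let $G^0$ be the Gram matrix of $b$ in $\mathcal H_0$. Choose $\epsilon>0$ so that $R_0=G-\epsilon G^0$ is positive definite. Given a positive definite $R_n$, approximate $R_n/2$ by $S_n\in\mathcal C$ so closely that
$$\tfrac13R_n\preceq S_n\preceq\tfrac23R_n,$$
and put $R_{n+1}=R_n-S_n$. Then $0\prec R_n\preceq(2/3)^nR_0$. Listing the terms of all the $S_n$ gives $h_\alpha\in\mathcal H_0$ with
$$G=\epsilon G^0+\sum_\alpha\beta_{h_\alpha}\beta_{h_\alpha}^T\quad\text{uniformly on }\mathcal W.\tag{4}$$
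Let $\mathcal H$ consist of the $f\in\mathcal H_0$ for which
$$\|f\|_{\mathcal H}^2=\epsilon\|f\|_0^2+\sum_\alpha\langle h_\alpha,f\rangle_0^2<\infty.$$
The operator $f\mapsto(\langle h_\alpha,f\rangle_0)_\alpha\in\ell^2$ is closed on this domain, so $\mathcal H$ is complete. It embeds continuously in $\mathcal H_0$, so it is an RKHS. By (4), it contains each $b_i(w)$, and the Gram matrix is $G$. Finally, $b_i$ is continuous into $\mathcal H$ because the tails of the series in (4) tend to zero uniformly. ∎

If $\mathcal W$ is a point, we may take $\mathcal H_0=\mathcal F_w$ with any inner product. Then $\beta_h$ ranges over all of $\mathbb R^k$, so (b) holds. With Lemma 2.2, this recovers Theorem 4.2 of Bai, Rosenberg and Xu. For tangent spaces, (b) holds generically.

**Corollary 4.2 (One RKHS for an Arbitrary Metric).** *Let $\mathcal W\subset\mathbb R^k$ be the closure of a bounded connected smooth domain, and let $\phi\in C^1(\mathcal W,\mathcal H_0)$.*

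*(i) Suppose the functions $w\mapsto c\cdot\phi(w)(x)$ are total in $C^1(\mathcal W)$. For every continuous Riemannian metric $g$ on $\mathcal W$, there is an RKHS $\mathcal H$ such that $\phi\colon(\mathcal W,g)\to\mathcal H$ is a $C^1$ isometric immersion.*

*(ii) If $\dim\mathcal H_0=\infty$ and $1\le r<\infty$, the hypothesis of (i) holds on a dense $G_\delta$ subset of $C^r(\mathcal W,\mathcal H_0)$.*

## 5 A Common RKHS for Neural Networks

Networks are not generic in the sense of Corollary 4.2. An output $u$ depends on a layer $A$ only through a product $Ay$, with $y$ independent of $A$. It therefore satisfies the ultrahyperbolic equations of John (1938),
$$\frac{\partial^2u}{\partial A_{ia}\partial A_{jb}}=\frac{\partial^2u}{\partial A_{ib}\partial A_{ja}}.\tag{5}$$
These persist under $C^1$ limits in the sense of distributions, so the totality hypothesis fails once a layer has two neurons. We proceed instead in three steps:

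1. Build an RKHS $\mathcal G$ on weight space from the plane waves $e^{i\eta^TAy}$, which solve (5). Its kernel is translation invariant, so it induces a constant metric.
2. Show that network outputs, as functions of the weights, belong to $\mathcal G$, and are total for a generic activation.
3. Apply Lemma 2.3.

### 5.1 Deep Networks with Generic Activation

**Definition 5.1.** A matrix $A=(W,b)$ with $p$ rows is *ordered* if $|W_{11}|>\dots>|W_{p1}|>0$ and the first row of $W$ has no zero entry. A parameter $\theta$ is *regular* if the rows of $A^L$ are distinct, $W^L$ has no zero entry, and $A^1,\dots,A^{L-1}$ become ordered after relabeling the neurons of layers $1,\dots,L-1$.

The regular parameters form an open set. If no weight is zero and no two weights in the same column have equal absolute value, then $\theta$ is regular, since we can sort the layers one after another. So the other parameters lie in finitely many hyperplanes.

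Let $a_j$ be the rows of $A^L$ and $C_j$ the columns of $C$. Matrices carry the Frobenius norm.

**Theorem 5.2 (A Common RKHS for Deep Networks).** *There is a dense $G_\delta$ set $\Sigma\subset C^\infty(\mathbb R)$ with the following property. Take $\sigma\in\Sigma$, any depth and widths, any nonempty open $X\subset\mathbb R^d$, any compact set $\mathcal W$ of regular parameters, and any integer $r\ge1$. Then there are an RKHS $\mathcal H$ of smooth functions on $X$ and a constant $\gamma>0$ such that $\phi$ is a $C^r$ map into $\mathcal H$ near $\mathcal W\times\mathbb R^{m\times n_L}$, and*
$$\|d\phi(\dot\theta,\dot C)\|_{\mathcal H}^2=\gamma|\dot C|^2+\sum_{j=1}^{n_L}|C_j|^2|\dot a_j|^2+\frac{|C|^2}{n_L}\sum_{l<L}|\dot A^l|^2\tag{6}$$
*for all $\theta\in\mathcal W$ and all $C$.*

Setting $\dot C=0$ and $|C_j|=1$, and applying Lemma 2.2, gives the following.

**Corollary 5.3 (Standard Gradient from One Kernel).** *In Theorem 5.2, fix $C$ with unit columns. Then $\{\partial\phi/\partial\theta^i\}$ is orthonormal in $\mathcal H$ at every $\theta\in\mathcal W$. Every NTK on $\mathcal W$ is a projection of $K_{\mathcal H}$. For every differentiable empirical loss, the standard gradient equals the $\mathcal H$-natural gradient.*

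This includes $C=I$, where the output is activated and all weights and biases are trained. It also includes a fixed readout with entries $\pm1$. The set $\mathcal W$ need not be small or connected. For example, it can carry all but an arbitrarily small part of the mass of any initialization with a density.

If $C$ is trained and has no zero column, (6) identifies the $\mathcal H$-natural gradient. It is the standard gradient multiplied by $1/\gamma$ on $C$, by $1/|C_j|^2$ on $a_j$, and by $n_L/|C|^2$ on the lower layers. Some correction is unavoidable by Proposition 3.1(i).

There is also a statistical interpretation. Suppose we observe $\phi(\theta,C)$ plus a centered Gaussian process on $X$ with covariance $K_{\mathcal H}$. By the Cameron–Martin formula (Bogachev, 1998), the Kullback–Leibler divergence between the laws with means $f,f'\in\mathcal H$ is $\frac12\|f-f'\|^2_{\mathcal H}$. In the setting of Corollary 5.3, the Fisher matrix of this model is therefore the identity on $\mathcal W$.

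### 5.2 One Hidden Layer with Common Activations

For one hidden layer with fixed output signs, the architecture used by Du et al. (2019), an explicit condition replaces genericity.

**Theorem 5.4.** *Let $\sigma$ be real analytic on $\mathbb R$, with $\sigma^{(s)}(0)\ne0$ for all large even $s$ or for all large odd $s$. Let $X\subset\mathbb R^d$ be nonempty and open, let $Y\subset\mathbb R^d$ be compact with $Y\cap(-Y)=\emptyset$, and let $\delta>0$ and $r\ge1$. There is an RKHS $\mathcal H$ on $X$ such that, for every width $n$ and all signs $c_j=\pm1$, the map*
$$\phi(a_1,\dots,a_n)(x)=\sum_jc_j\sigma(a_j\cdot x)$$
*is $C^r$ into $\mathcal H$, with orthonormal partial derivatives, near every point with $a_j\in Y$ and $|a_i-a_j|>\delta$ for $i\ne j$.*

The odd case covers tanh, the logistic function, erf and sine. The even case covers softplus, SiLU and GELU.

## 6 Discussion

In the setting of Corollary 5.3, the change of the NTK during training is entirely the motion of a tangent space inside a fixed Hilbert space. That space depends on the network and on $\mathcal W$, but not on the data or the loss.

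Several questions remain open. Theorem 5.2 applies to suitable arbitrarily small perturbations of any smooth activation, but it does not settle the case of tanh itself in a deep network. It covers a training path only while the path stays in $\mathcal W$, and we do not know whether "regular" can be weakened to "$\phi$ is an immersion". Finally, we give no efficient way to compute $K_{\mathcal H}$. Estimates for this kernel would be needed to derive generalization bounds.

## A Key Notations

| Symbol | Meaning |
|---|---|
| $\mathcal H,\ K_{\mathcal H}$ | an RKHS of functions of the input, and its kernel |
| $K_w$ | the GTK at $w$ |
| $\mathcal G$ | an RKHS of functions of the weights |
| $A^l,\ a_j,\ C$ | layer $l$, row $j$ of layer $L$, the readout |
| $e_{\eta,y}$ | the plane wave $A\mapsto e^{i\eta^TAy}$ |
| $\langle\xi\rangle$ | $(1+\lvert\xi\rvert^2)^{1/2}$ |

## B Background Material

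We use three standard facts about RKHSs (Aronszajn, 1950; Steinwart and Christmann, 2008, Chapter 4).

- If $\Gamma(y,y')=\langle\Psi(y),\Psi(y')\rangle$ for a map $\Psi$ into a Hilbert space, then $v\mapsto\langle v,\Psi(\cdot)\rangle$ is a bounded map onto the RKHS of $\Gamma$.
- A product of kernels in separate variables is the kernel of the Hilbert tensor product.
- If $\Gamma$ is $C^{2r}$ on $U\times U$ with $U$ open, then $\Psi$ is $C^r$ on $U$, and $\langle\partial_i\Psi(y),\partial_j\Psi(y')\rangle=\partial_{y^i}\partial_{y'^j}\Gamma(y,y')$.

For a Hilbert space $\mathcal E$, we regard $\mathcal E\otimes\mathcal G$ as a space of $\mathcal E$-valued functions. The space $C^\infty(\mathbb R^n;\mathcal E)$ carries the topology of locally uniform convergence of all derivatives. It is a Fréchet space, composition is jointly continuous, and polynomials are dense in $C^\infty(\mathbb R^n)$.

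We often use the following observation.

**(P)** *The values of a vector-valued polynomial on any nonempty open set span the same space as its coefficients.*

Indeed, composing with a linear functional that kills those values gives a scalar polynomial vanishing on an open set.

## C Proofs for §§2–4

*Proof of Lemma 2.2.* By orthonormality and the reproducing property,
$$P_wK_{\mathcal H}(\cdot,x)c=\sum_i\big(c\cdot b_i(w)(x)\big)b_i(w)=K_w(\cdot,x)c.$$
Since $\nabla^{\mathcal H}F=\sum_sK_{\mathcal H}(\cdot,x_s)\nabla_1\ell(f(x_s),y_s)$, this gives (1). For $b_i=\partial_i\phi$, the chain rule turns the right side of (1) into $\sum_i\partial_i(F\circ\phi)\,\partial_i\phi$. ∎

*Proof of Lemma 2.3.* Put $(Jv)(x)=\langle v,u_x\rangle_{\mathcal G}$. Totality makes $J$ injective. With the inner product that makes $J$ an isometry, $J\mathcal G$ is an RKHS with kernel $\langle u_x,u_{x'}\rangle$. The reproducing property gives $J\Gamma(\cdot,y)=\psi(y)$, and the claim follows. ∎

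*Proof of Proposition 3.1.* (i) We have $\partial_{\theta^i}\phi(\theta,tC)=t\,\partial_{\theta^i}\phi(\theta,C)$. These cannot be unit vectors for all $t$ near $1$.

(ii) The map $\theta\mapsto\partial_i\phi$ is polynomial. By (P), all its values lie in the finite dimensional span of its values on the open set. The polynomial $\|\partial_i\phi\|^2$ equals $1$ on that set, hence everywhere. A bounded polynomial map is constant, so $\phi$ would be affine. ∎

*Proof of Corollary 4.2.* (i) If $d\phi_w(v)=0$, totality gives $du_w(v)=0$ for all $u\in C^1(\mathcal W)$, so $v=0$. Thus the $b_i=\partial_i\phi$ are independent.

Suppose $K_\mu$ is positive semidefinite. By (3) and totality, $\int\partial_iu\,\partial_ju\,d\mu^{ij}\ge0$ for all $u\in C^1(\mathcal W)$. For smooth $a$ and $\xi\in\mathbb R^k$, use Nash's pair
$$u=t^{-1}a\cos(t\xi\cdot w),\qquad v=t^{-1}a\sin(t\xi\cdot w).$$
It satisfies $du\otimes du+dv\otimes dv=a^2\xi\otimes\xi+t^{-2}da\otimes da$. Letting $t\to\infty$ gives $\int a^2\xi_i\xi_j\,d\mu^{ij}\ge0$, so $\mu\succeq0$.

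Theorem 4.1 now gives an RKHS $\mathcal H$ in which the $\partial_i\phi$ are continuous with Gram matrix $g$. Fix $w_0$. Integrating $d\phi$ along paths in $\mathcal H$ and evaluating pointwise shows that $\phi-\phi(w_0)$ is a $C^1$ map into $\mathcal H$. If $\phi(w_0)\notin\mathcal H$, adjoin it as a unit vector orthogonal to $\mathcal H$.

(ii) For a polynomial $p$ and $\epsilon>0$, consider the open set of those $\phi$ for which $\|\langle h,\phi\rangle_0-p\|_{C^1}<\epsilon$ for some $h\in\mathcal H_0$. We show that it is dense. The derivatives of $\phi$ of order at most $r$ have compact ranges, so $\phi$ is approximated in $C^r$ by $P\phi$ with $P$ a finite rank orthogonal projection. Choose a unit vector $e\in\ker P$. For every $t>0$, the map $P\phi+tpe$ is in the set, with $h=e/t$.

Intersect these sets over rational $p$ and $\epsilon$, and apply Baire's theorem. Kernel sections are total in $\mathcal H_0$ and polynomials are dense in $C^1(\mathcal W)$, so every map in the intersection satisfies the hypothesis of (i). ∎

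## D Proofs for §5

### D.1 Hilbert spaces for one layer

Let $Y\subset\mathbb R^{p\times q}$ be compact. Call a real RKHS $\mathcal G$ on $Y$ a *layer space* if $(\eta,y)\mapsto e_{\eta,y}$ is a smooth map from $\mathbb R^p\times\mathbb R^q$ to the complexification of $\mathcal G$, this map and each of its derivatives grow at most polynomially, and its range is total. A layer space is separable.

**Lemma D.1.** *Let $r\ge1$.*

*(i) For every $\lambda>0$ there is a layer space with kernel $\kappa(A-A')$, where $\kappa\in C^{2r}$ is even, $\kappa(0)=1$ and $\nabla^2\kappa(0)=-\lambda I$.*

*(ii) If $p=1$ and $\delta>0$, then for some $\lambda>0$ there is such a space with $\kappa(A)=0$ for $|A|\ge\delta$.*

*Proof.* (i) Give the coordinates of $(\eta,y)$ independent densities proportional to $(1+ct^2)^{-r-1}$, with $c$ chosen so that the variance is $\sqrt\lambda$. Let $\rho$ be the joint density and put
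$$\kappa(A)=\int e^{i\eta^TAy}\rho(\eta,y)\,d\eta\,dy.$$
This function is real and even. It is $C^{2r}$ because each coordinate has a finite moment of order $2r$. Its Hessian at $0$ is $-\lambda I$ because $\mathbb E[\eta_iy_a\eta_jy_b]=\lambda\delta_{ij}\delta_{ab}$. By Appendix B, the map
$$\alpha\mapsto\int e_{\eta,y}\,\alpha(\eta,y)\,d\eta\,dy,\tag{7}$$
defined pointwise on $Y$, is bounded from $L^2(\rho^{-1})$ onto the complexified RKHS of $\kappa(A-A')$.

In each dimension $n$, choose a Schwartz function $\omega$ with $\int\omega(\xi)e^{i\xi\cdot z}d\xi=1$ for $|z|\le1$, and set $\omega_R(\xi)=R^n\omega(R\xi)$. Then
$$\int\omega_R(\xi-\xi_0)e^{i\xi\cdot z}d\xi=e^{i\xi_0\cdot z}\qquad(|z|\le R).\tag{8}$$
Let $M\ge1$ bound $|A|$ on $Y$, and put
$$\alpha_{\eta_0,y_0}(\eta,y)=\omega_{M\langle y_0\rangle}(\eta-\eta_0)\,\omega_{M\langle\eta\rangle}(y-y_0).$$
Apply (8) first in $y$ with $z=A^T\eta$, and then in $\eta$ with $z=Ay_0$. This shows that (7) sends $\alpha_{\eta_0,y_0}$ to $e_{\eta_0,y_0}$.

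Both dilation factors are at least $1$, and $\langle\eta\rangle\le2\langle\eta_0\rangle\langle\eta-\eta_0\rangle$. Hence, for every $N$, each derivative of $\alpha_{\eta_0,y_0}$ in $(\eta_0,y_0)$, including order zero, is bounded by a polynomial in $(\eta_0,y_0)$ times
$$\langle\eta-\eta_0\rangle^{-N}\langle y-y_0\rangle^{-N}.$$
Since $1/\rho$ grows polynomially, $(\eta_0,y_0)\mapsto\alpha_{\eta_0,y_0}$ is smooth into $L^2(\rho^{-1})$ with polynomial bounds. The same then holds for $e_{\eta_0,y_0}$.

For continuous compactly supported $\alpha$, (7) is now a Bochner integral of plane waves. Such $\alpha$ are dense, so the plane waves are total.

(ii) Take a nonzero real radial $\chi\in C_c^\infty(\mathbb R^q)$ supported in $|A|\le\delta/2$, and take $N>q+2r$. Let $\rho$ be the probability density proportional to $|\widehat\chi|^2*\langle\cdot\rangle^{-N}$. It is radial and lies between two positive multiples of $\langle\xi\rangle^{-N}$.

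Its Fourier transform $\kappa$ is therefore $C^{2r}$, with negative scalar Hessian at $0$. It has $\chi*\chi$ as a factor, so it vanishes for $|A|\ge\delta$. Replace (7) by $\alpha\mapsto\int e^{i\xi\cdot A}\alpha(\xi)\,d\xi$, which sends $\omega_M(\xi-\eta y)$ to $e_{\eta,y}$, and conclude as in (i). ∎

**Lemma D.2.** *Let $\mathcal G$ be a layer space and $\mathcal E$ a Hilbert space.*

*(i) The formula $(\mathcal TF)(y)=[A\mapsto F(Ay)]$ defines a continuous linear map*
$$\mathcal T\colon C^\infty(\mathbb R^p;\mathcal E)\to C^\infty(\mathbb R^q;\mathcal E\otimes\mathcal G).$$
*The same holds for $F(A^T\eta)$, with $p$ and $q$ exchanged.*

*(ii) For any nonempty open $O\subset\mathbb R^p$, the functions $Q(A^T\eta)$, with $Q$ a polynomial and $\eta\in O$, are total in $\mathcal G$.*

*Proof.* (i) Restrict $y$ to a ball, and choose $\chi\in C_c^\infty$ equal to $1$ at all the resulting points $Ay$. Fourier inversion gives
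$$(\mathcal TF)(y)=(2\pi)^{-p}\int\widehat{\chi F}(\eta)\otimes e_{\eta,y}\,d\eta.$$
For every $N$, $\sup_\eta\langle\eta\rangle^N\|\widehat{\chi F}(\eta)\|$ is bounded by a continuous seminorm of $F$. The integral and its $y$-derivatives therefore converge in norm, uniformly on the ball, with the required bounds. The transposed case is identical.

(ii) By (P), the span contains $(\eta^TAy)^n$ for all $\eta,y,n$. The Taylor series of sine and cosine converge in $C^\infty$. By (i), the closed span contains the real and imaginary parts of every plane wave. ∎

### D.2 Totality of network outputs

In this subsection $n_L=1$. Fix nonempty compact sets $Y_l$ of ordered $n_l\times(n_{l-1}+1)$ matrices, and layer spaces $\mathcal G_l$ on them. Put $\mathcal G_{\le l}=\mathcal G_l\otimes\dots\otimes\mathcal G_1$, an RKHS on $Y_{\le l}=Y_l\times\dots\times Y_1$.

A *chain* of length $l$ is a tuple $\tau=(x,f_1,\dots,f_{l-1})$ with $x\in\mathbb R^d$ and $f_s\in C^\infty(\mathbb R)$. It defines functions of the weights by
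$$z_\tau^1=W^1x+b^1,\qquad z_\tau^{s+1}=W^{s+1}f_s(z_\tau^s)+b^{s+1}.$$
Given $F_l=F\in C^\infty(\mathbb R^{n_l};\mathcal E)$, set $F_{s-1}(z)=(\mathcal T_sF_s)(f_{s-1}(z),1)$ for $s=l,\dots,2$, where $\mathcal T_s$ is the map of Lemma D.2 for $\mathcal G_s$. Then
$$F(z_\tau^l)=(\mathcal T_1F_1)(x,1)\in\mathcal E\otimes\mathcal G_{\le l}.\tag{9}$$
By Lemma D.2(i), this element depends continuously on $(F,f_1,\dots,f_{l-1})$ and smoothly on $x$.

Let $\mathcal P_{l,N}$ be the finite dimensional space of chains whose $f_s$ are polynomials of degree at most $N$. For a polynomial $P$, the map $\tau\mapsto P(z_\tau^l)$ is polynomial on $\mathcal P_{l,N}$.

Let $Z_\tau^s\subset\mathbb R$ be the compact set of all values taken on $Y_{\le l}$ by the components of $z_\tau^s$. Call $\tau$ *$R$-separated* if:

- for each $s\le l$, the components of $z_\tau^s$ have strictly decreasing absolute values at every point of $Y_{\le l}$;
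- the sets $[-R,R],Z_\tau^1,\dots,Z_\tau^l$ are pairwise disjoint.

**Lemma D.3.** *There is an $N_0$ such that, for all $N\ge N_0$, $l\le L$ and $R>0$, the $R$-separated chains form a nonempty open subset of $\mathcal P_{l,N}$.*

*Proof.* Openness follows from compactness. Compactness also gives $c,\epsilon>0$ and $\vartheta\in(0,1)$ such that every vector $v$ within $\epsilon$ of the first column of a matrix in some $Y_s$ satisfies
$$|v_j|\ge c,\qquad|v_{j+1}|\le\vartheta|v_j|.$$

Take $x=(M,0,\dots,0)$ and $f_s(t)=t^{N_0}$ with $N_0\ge2$. Put $t_1=M$ and $t_{s+1}=(z_1^s)^{N_0}$. We claim that, for suitable $N_0$ and all large $M$, the vector $z^s/t_s$ is within $\epsilon$ of the first column of $W^s$.

For $s=1$ the error is $b^1/M$. Suppose the claim holds up to $s$. Then $|z_j^s/z_1^s|\le\vartheta$ for $j\ge2$, and $|t_{s+1}|\to\infty$ uniformly as $M\to\infty$. The error at level $s+1$ is
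$$O(\vartheta^{N_0})+O(|t_{s+1}|^{-1}),$$
with constants depending only on $Y_{s+1}$. Fix $N_0$ so that the first term is below $\epsilon/2$ at every level. The claim follows by induction.

The claim gives the ordering. It also shows that every $|z_j^s|$ lies between two positive multiples of $M^{N_0^{s-1}}$, independent of $M$. This gives disjointness for large $M$. ∎

**Lemma D.4.** *The functions $P(z_\tau^l)$, with $P$ a polynomial and $\tau$ a polynomial chain, are total in $\mathcal G_{\le l}$.*

*Proof.* Let $\mathcal N_l$ be their closed span. For $\eta\in\mathbb R^{n_l}$, write
$$(v,\beta)=(A^l)^T\eta=\big((W^l)^T\eta,\ b^l\cdot\eta\big).$$
For $l=1$ we have $(\eta\cdot z^1)^N=(\beta+v\cdot x)^N$. By (P), applied in $x$, $\mathcal N_1$ contains every monomial in $(v,\beta)$. Lemma D.2(ii) gives $\mathcal N_1=\mathcal G_1$.

Let $l\ge2$, assume the result for $l-1$, and put $n=n_{l-1}$. The first row of $W^l$ has no zero entry. So there is an open neighborhood $O$ of $(1,0,\dots,0)$ such that, for $\eta\in O$, no $v_j$ vanishes on $Y_l$. Fix $\eta\in O$ and a $1$-separated polynomial chain $\tau$ of length $l-1$, and write $z=z_\tau^{l-1}$.

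Extend $\tau$ by $f_{l-1}(t)=\sum_{s=0}^{2n-1}c_st^s$. Then
$$\eta\cdot z^l=\beta+\sum_sc_s\pi_s,\qquad\pi_s=\sum_{j=1}^nv_j(z_j)^s.$$
Taking powers and applying (P) in $(c_s)$ shows that $\mathcal N_l$ contains every polynomial in
$$\Pi(v,\beta,z)=(\beta,\pi_0,\dots,\pi_{2n-1}).$$

We next use Prony's classical recovery of atoms from moments. Let
$$\Omega=\{(v,\beta,z):\text{all }v_j\ne0,\ |z_1|>\dots>|z_n|\}\subset\mathbb R^{2n+1}.$$
The map $\Pi$ is injective on $\Omega$. Indeed, if two measures $\sum_jv_j\delta_{z_j}$ have the same moments $\pi_0,\dots,\pi_{2n-1}$, their difference has at most $2n$ atoms and vanishes by the Vandermonde determinant. The nonzero masses and the ordering then determine $(v,z)$.

A vector in $\ker d\Pi$ satisfies $\dot\beta=0$ and
$$\sum_j\big(\dot v_jf(z_j)+v_j\dot z_jf'(z_j)\big)=0\quad\text{whenever }\deg f<2n.$$
By Hermite interpolation it is zero. Thus $\Pi$ is a diffeomorphism from $\Omega$ onto an open set.

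The values of $(v,\beta,z)$ on $Y_{\le l}$ form a compact set $S\subset\Omega$. Given polynomials $Q$ and $P$, composing with $\Pi^{-1}$ and cutting off yields $F\in C^\infty(\mathbb R^{2n+1})$ with
$$F\circ\Pi=Q(v,\beta)P(z)\quad\text{on }S.$$
The substitution $H\mapsto H((A^l)^T\eta,z_\tau^{l-1})$ is continuous from $C^\infty(\mathbb R^{2n+1})$ to $\mathcal G_{\le l}$. To see this, apply Lemma D.2(i) in the first $n+1$ variables, which maps $H$ continuously into $C^\infty(\mathbb R^n;\mathcal G_l)$. Then apply (9) with $\mathcal E=\mathcal G_l$. Approximating $F$ by polynomials therefore gives
$$Q((A^l)^T\eta)\otimes P(z_\tau^{l-1})\in\mathcal N_l.$$

The first factors are total in $\mathcal G_l$ by Lemma D.2(ii). By Lemma D.3 and (P), restricting to $1$-separated chains does not change the span of the second factors. They are therefore total in $\mathcal G_{\le l-1}$ by induction. Hence $\mathcal N_l=\mathcal G_{\le l}$. ∎

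Let $u_{\sigma,x}$ be the output $h^L$ of (2), viewed as a function on $Y_{\le L}$. By (9), it belongs to $\mathcal G_{\le L}$, and it is continuous in $\sigma$ and smooth in $x$. The next proof stores different functions in distant parts of one activation, a device used by Maiorov and Pinkus (1999).

**Lemma D.5.** *For every open ball $B\subset\mathbb R^d$, the set of $\sigma$ for which $\{u_{\sigma,x}:x\in B\}$ is total in $\mathcal G_{\le L}$ is a dense $G_\delta$ in $C^\infty(\mathbb R)$.*

*Proof.* For $e\in\mathcal G_{\le L}$ and $\epsilon>0$, the set
$$\mathcal O=\{\sigma:\operatorname{dist}(e,\operatorname{span}_{x\in B}u_{\sigma,x})<\epsilon\}$$
is open. By separability and Baire's theorem, it suffices to show that it is dense.

Let $\mathcal V$ be an open neighborhood of some $\sigma_0$. Choose $R$ so that $\mathcal V$ contains every smooth function equal to $\sigma_0$ on $[-R,R]$. By Lemma D.4 there is an $N\ge N_0$ such that the finite dimensional space
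$$V=\operatorname{span}\{P(z_\tau^L):\tau\in\mathcal P_{L,N},\ \deg P\le N\}$$
satisfies $\operatorname{dist}(e,V)<\epsilon$.

We construct $\sigma$, equal to $\sigma_0$ on $[-R,R]$, and finitely many $x_i\in\mathbb R^d$ such that the $u_{\sigma,x_i}$ span $V$. Start with $\sigma_0$ and no points. Suppose the points chosen so far span a proper subspace $V'\subset V$. Take $R'\ge R$ so that all preactivations for these inputs lie in $[-R',R']$ throughout $Y_{\le L}$.

By Lemma D.3 and (P), there are an $R'$-separated $\tau=(x,f_1,\dots,f_{L-1})\in\mathcal P_{L,N}$ and a polynomial $P$ with $P(z_\tau^L)\in V\setminus V'$. The sets $Z_\tau^s$ are compact and disjoint from each other and from $[-R',R']$. So we can change $\sigma$ smoothly outside $[-R',R']$ to make it equal $f_s$ on $Z_\tau^s$ for $s<L$, and $P$ on $Z_\tau^L$. The earlier outputs are unchanged, and now $u_{\sigma,x}=P(z_\tau^L)$. The construction ends after at most $\dim V$ steps.

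By continuity and the density of polynomials, some polynomial $\sigma'\in\mathcal V$ satisfies $\operatorname{dist}(e,\operatorname{span}_iu_{\sigma',x_i})<\epsilon$. The points $x_i$ may lie outside $B$. However, $x\mapsto u_{\sigma',x}$ is polynomial, so (P) puts each $u_{\sigma',x_i}$ in $\operatorname{span}_{x\in B}u_{\sigma',x}$. Hence $\sigma'\in\mathcal O\cap\mathcal V$. ∎

### D.3 Proof of Theorem 5.2

Fix a depth and widths, with $n_L$ now arbitrary. Write $\theta'=(A^1,\dots,A^{L-1})$, and let $\psi(a,\theta')$ be the function computed by one neuron of layer $L$ with row $a$. Then
$$\phi(\theta,C)=\sum_jC_j\,\psi(a_j,\theta').$$

For $l<L$, choose nonempty compact sets $Y_l^\nu$ of ordered matrices, $\nu=1,2,\dots$, whose interiors increase to the set of all ordered matrices. Choose $Y_L^\nu$ in the same way for single rows. On $Y_L^\nu$, fix a layer space from Lemma D.1(ii) with $r=\nu$ and $\delta=1/\nu$, and let $\lambda$ be its constant. On the other $Y_l^\nu$, fix layer spaces from Lemma D.1(i) with $r=\nu$ and constant $\lambda/n_L$. Denote the kernel profiles by $\kappa_l$.

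Let $\Sigma$ be the intersection of the sets of Lemma D.5 over all depths, widths, indices $\nu$ and rational balls. This is a countable intersection, so $\Sigma$ is a dense $G_\delta$.

Now take $\sigma,X,\mathcal W,r$ as in the theorem. Let $U_\nu$ be the open set where $A^l\in\operatorname{int}Y_l^\nu$ for $l<L$, and where the $a_j$ lie in $\operatorname{int}Y_L^\nu$ and are more than $1/\nu$ apart. These sets increase with $\nu$, and their relabelings cover the regular parameters. By compactness, the relabelings of one $U_\nu$ with $\nu\ge r$ cover $\mathcal W$.

Since $X$ contains a rational ball, Lemma 2.3 gives a scalar RKHS $\mathcal H_1$ on $X$ with
$$\langle\psi(a,\theta'),\psi(\tilde a,\tilde\theta')\rangle=\kappa_L(a-\tilde a)\prod_{l<L}\kappa_l(A^l-\tilde A^l).$$
Its elements are smooth because $x\mapsto u_{\sigma,x}$ is smooth. Let $\mathcal H=\mathcal H_1^m$, with the inner product divided by $\lambda$. By Appendix B, $\phi$ is $C^r$ into $\mathcal H$ for $\theta\in U_\nu$.

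For $\theta,\tilde\theta$ near a given point of $U_\nu$, we have $\kappa_L(a_i-\tilde a_j)=0$ when $i\ne j$. Therefore
$$\langle\phi(\theta,C),\phi(\tilde\theta,\tilde C)\rangle_{\mathcal H}=\frac1\lambda\sum_j(C_j\cdot\tilde C_j)\,\kappa_L(a_j-\tilde a_j)\prod_{l<L}\kappa_l(A^l-\tilde A^l).$$
Differentiate once in each argument on the diagonal. The cross terms vanish because $\nabla\kappa_l(0)=0$, and we obtain
$$\|d\phi(\dot\theta,\dot C)\|_{\mathcal H}^2=\frac1\lambda\sum_j\Big(|\dot C_j|^2+\lambda|C_j|^2|\dot a_j|^2+\frac\lambda{n_L}|C_j|^2|\dot\theta'|^2\Big).$$
This is (6) with $\gamma=1/\lambda$.

A relabeling leaves $\phi$ unchanged. It permutes entries within each $A^l$ for $l<L$, and within each $a_j$, so it also preserves the right side of (6). Thus the conclusion holds, with the same $\mathcal H$, on every relabeling of $U_\nu$, and hence near $\mathcal W$. ∎

### D.4 Proof of Theorem 5.4

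Choose a compact neighborhood $Y'$ of $Y$ with $Y'\cap(-Y')=\emptyset$. In particular $0\notin Y'$. Let $\mathcal G$ be the layer space on $Y'$ from Lemma D.1(ii). By Lemma D.2, restriction from $C^\infty(\mathbb R^d)$ to $\mathcal G$ is continuous with dense range. We show that the functions $u_x(a)=\sigma(a\cdot x)$, $x\in X$, are total.

Let $v$ be orthogonal to all of them. Then $T(F)=\langle v,F|_{Y'}\rangle$ is a compactly supported distribution. The function $x\mapsto T(u_x)$ is real analytic on $\mathbb R^d$ and vanishes on $X$, so it vanishes identically. Differentiating at $0$ shows that $T$ kills all homogeneous polynomials of degree $s$ whenever $\sigma^{(s)}(0)\ne0$.

Hence, for some $N$, $T$ kills $|a|^{2N}P$ for every polynomial $P$ of the parity in the hypothesis. By density, it kills $|a|^{2N}F$ for every smooth $F$ of that parity.

Choose a smooth cutoff $\chi$ equal to $1$ on $Y'$ and supported away from $(-Y')\cup\{0\}$. For any smooth $H$, put $F_0=\chi H/|a|^{2N}$ and $F(a)=F_0(a)\pm F_0(-a)$, with the sign matching the parity. Then $H=|a|^{2N}F$ on $Y'$, so $T(H)=0$. Thus $v=0$.

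Lemma 2.3, with the inner product divided by $\lambda$, now gives an RKHS $\mathcal H$ in which the neurons $\psi(a)(x)=\sigma(a\cdot x)$ satisfy
$$\langle\psi(a),\psi(a')\rangle=\lambda^{-1}\kappa(a-a').$$
So $\psi$ is $C^r$ on the interior of $Y'$, and its partial derivatives are orthonormal at each point. Derivatives at points more than $\delta$ apart are orthogonal. Since $\phi=\sum_jc_j\psi(a_j)$ with $c_j=\pm1$, the theorem follows. ∎
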